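# The infinite horizon switching game through smooth barriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** El Asri and Mazid showed that a zero-sum stochastic switching game in infinite horizon has a value, and that this value is the only viscosity solution of linear growth of either of two Isaacs systems with bilateral obstacles. We give a short, self-contained proof that uses neither a dynamic programming principle nor the Crandall–Ishii lemma. We construct one function that, on every ball, is a uniform limit both of smooth strict supersolutions and of smooth strict subsolutions. Existence and uniqueness then follow from the second derivative test, and the value is identified by Itô's formula.

**AMS subject classifications:** 49N70, 49L25, 91A15, 93E20.

**Keywords:** switching game, bilateral obstacles, viscosity solution, no free loop property, shaking of coefficients.

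## 1 Introduction

When two opponents steer the same dynamical system, the first question is whether their game has a value. The subject began with Isaacs [15]. For diffusions, Fleming and Souganidis [12] answered the question using the strategies of Elliott and Kalton [11], and Buckdahn and Li [3] later gave a treatment by backward equations. Both proofs have two substantial parts. A dynamic programming principle shows that the value functions are viscosity solutions, and a second order comparison theorem shows that they agree.

For switching games in finite horizon, Tang and Hou [21] carried out this programme, including the delicate measurability argument behind dynamic programming. For an uncontrolled diffusion, the associated systems were solved and compared in [7, 8] by reflected backward equations and Perron's method; see also [13]. Elliptic systems of this kind were studied by Ishii and Koike [14].

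We consider the infinite horizon game of El Asri and Mazid [9]. Each player chooses one of finitely many regimes and pays to change it. The drift, the volatility and the running reward depend on both regimes. The volatility may degenerate, and switching costs may be negative. The main result of [9] (Theorems 2 and 3 and Corollary 1 there) says that the game has a value and characterizes it by a max–min system and by a min–max system. That proof also has the two parts above. The dynamic programming principle is stated with a reference to the finite horizon case, and comparison rests on doubling the variables and the Crandall–Ishii lemma [6]. The recent paper [10] quotes a version of the result without a new proof.

Our aim is to replace both parts by one approximation statement, Proposition 1. We solve an Euler scheme by contraction, mollify, and add a small multiple of a function that decreases along every active switch. This produces classical strict supersolutions and subsolutions that are arbitrarily close to each other. Apart from basic stochastic calculus, we need only the theorems of Banach and Arzelà–Ascoli. No result on games, optimal control or viscosity solutions is assumed.

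Several ingredients are borrowed. The scheme is of the type studied in [4]. Shaking the coefficients before mollifying is Krylov's idea [17]. It was applied to such schemes by Barles and Jakobsen [1], and to nonconvex obstacle problems by Jakobsen [16]. The closest use of it is by Bouchard and Nutz [2], who build strategies for target games from smooth supersolutions, assuming concavity and a comparison principle. Verification by approximate solutions and piecewise constant play appears in Święch [20] and Krylov [18], and Sîrbu [19] also encloses the values between semisolutions. The fixed point for delayed strategies in Corollary 1 is standard [5]. That active switches cannot form a cycle is the usual consequence of the no free loop property, as in [9, Lemma 4]. The step we have not found elsewhere is to turn this fact into smooth strict barriers on both sides, which makes a separate comparison theory unnecessary.

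Section 2 gives the assumptions. Section 3 describes the game, states the theorem and proves two estimates. Section 4 constructs the barriers and the solution, Section 5 proves uniqueness, and Section 6 identifies the value.

## 2 Assumptions and problem formulation

Let $\mathcal I=\{1,\dots,q\}$, and write $z=(i,j)\in\mathcal I^2$ for a pair of regimes. We use the maximum norm on $\mathbb R^{\mathcal I^2}$ and the Euclidean norms on $\mathbb R^m$ and $\mathbb R^{m\times d}$. The closed ball of radius $R$ about $0\in\mathbb R^m$ is $B_R$.

A *move* $z\to z'$ changes exactly one coordinate. It belongs to player I if $z'=(k,j)$ and to player II if $z'=(i,l)$. We keep the labels of [9] for the hypotheses.

**[H1], [H2]** The maps $b^z:\mathbb R^m\to\mathbb R^m$, $\sigma^z:\mathbb R^m\to\mathbb R^{m\times d}$ and $f^z:\mathbb R^m\to\mathbb R$ are Lipschitz with constant $L$.

**[H3]** The real constants $C(i,k)$ and $\chi(i,k)$ vanish for $i=k$ and satisfy
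$$C(i,k)\le C(i,j)+C(j,k),\qquad \chi(i,k)\le\chi(i,j)+\chi(j,k).$$
(The strict inequalities assumed in [9] are not needed.)

**[H5]** (No free loop.) Along any nonempty cycle of moves, the sum of the costs $C$ of the moves of I differs from the sum of the costs $\chi$ of the moves of II.

As in [9], the discount rate $r$ must be large enough. Precisely, we assume $r>r_0$, where $r_0\ge0$ is any constant such that
$$2\langle x-y,b^z(x)-b^z(y)\rangle+|\sigma^z(x)-\sigma^z(y)|^2\le 2r_0|x-y|^2\quad\text{for all }x,y,z. \tag{2.1}$$
For example, $r_0=L+L^2/2$ will do. This is the requirement behind the Lipschitz estimate in [9, Lemma 2].

For $v\in\mathbb R^{\mathcal I^2}$ and $\varphi\in C^2(\mathbb R^m)$, put
$$M^zv=\max_{k\ne i}\{v^{kj}-C(i,k)\},\qquad N^zv=\min_{l\ne j}\{v^{il}+\chi(j,l)\},$$
$$\mathcal L^z\varphi=r\varphi-\langle b^z,D\varphi\rangle-\tfrac12\operatorname{tr}\big[\sigma^z(\sigma^z)^*D^2\varphi\big],$$
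with $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$. For $a\in\mathbb R$, let
$$F^z(v,a)=\min\{\max[a,\,v^z-N^zv],\ v^z-M^zv\},$$
$$G^z(v,a)=\max\{\min[a,\,v^z-M^zv],\ v^z-N^zv\}.$$
Distributing the minimum over the maximum shows that $F\le G$. The two Isaacs systems are
$$F^z(V,\mathcal L^zV^z-f^z)=0\quad\text{on }\mathbb R^m,\ z\in\mathcal I^2, \tag{2.2}$$
$$G^z(V,\mathcal L^zV^z-f^z)=0\quad\text{on }\mathbb R^m,\ z\in\mathcal I^2. \tag{2.3}$$

**Definition 1.** A continuous $U:\mathbb R^m\to\mathbb R^{\mathcal I^2}$ is a *viscosity subsolution* (resp. *supersolution*) of (2.2) if
$$F^z\big(U(x),\mathcal L^z\varphi(x)-f^z(x)\big)\le0\quad(\text{resp. }\ge0)$$
whenever $\varphi\in C^2$ and $U^z-\varphi$ has a local maximum (resp. minimum) equal to $0$ at $x$. A *viscosity solution* is both. For (2.3), replace $F$ by $G$.

**Definition 2.** A function $\Phi\in C^2(\mathbb R^m;\mathbb R^{\mathcal I^2})$ is an *upper barrier* on $B_R$ if $F^z(\Phi,\mathcal L^z\Phi^z-f^z)>0$ on $B_R$ for all $z$. Equivalently, at each point of $B_R$,
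$$\Phi^z>M^z\Phi,\qquad\text{and}\qquad \big(\Phi^z>N^z\Phi\ \text{ or }\ \mathcal L^z\Phi^z>f^z\big). \tag{2.4}$$
It is a *lower barrier* if $G^z(\Phi,\mathcal L^z\Phi^z-f^z)<0$ on $B_R$ for all $z$.

Finally, the *slack* of a move at $v$ is
$$s_{zz'}(v)=\begin{cases}v^z-v^{z'}+C(i,k),& z'=(k,j),\\ v^{z'}-v^z+\chi(j,l),& z'=(i,l).\end{cases}$$
Thus $v^z-M^zv$ is the least slack of a move of I from $z$, and $N^zv-v^z$ is the least slack of a move of II.

## 3 The zero-sum switching game

### 3.1 Setting of the problem

Let $W$ be a $d$-dimensional Brownian motion with its completed filtration $(\mathcal F_t)$. A control $\delta=(\tau_n,\xi_n)_{n\ge0}\in\mathcal A^i$ of player I consists of stopping times $\tau_n\uparrow\infty$, strictly increasing while finite, and $\mathcal F_{\tau_n}$-measurable regimes $\xi_n$, with $\tau_0=0$ and $\xi_0=i$. Its regime process is left-continuous: $i_0=i$, and $i_t=\xi_n$ on $(\tau_n,\tau_{n+1}]$. Controls $\nu=(\rho_n,\eta_n)_{n\ge0}\in\mathcal B^j$ of player II, with regime process $j_t$, are defined likewise.

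With $z_t=(i_t,j_t)$, the state solves
$$dX_t=b^{z_t}(X_t)\,dt+\sigma^{z_t}(X_t)\,dW_t,\qquad X_0=x.$$
Player I maximizes, and player II minimizes,
$$J(x,\delta,\nu)=\mathbb E\Big[\int_0^\infty e^{-rs}f^{z_s}(X_s)\,ds-\sum_{n\ge1}e^{-r\tau_n}C(\xi_{n-1},\xi_n)+\sum_{n\ge1}e^{-r\rho_n}\chi(\eta_{n-1},\eta_n)\Big].$$
By Lemma 2 below, $J$ is well defined in $[-\infty,\infty]$ unless both series have infinite mean. Any convention may be used in that case, since in every payoff we estimate one of the two series is bounded.

Two controls *agree* on a time interval if their regime processes coincide there almost surely. A *strategy* is a map $\alpha:\bigcup_l\mathcal B^l\to\mathcal A^i$ for I, or $\beta:\bigcup_k\mathcal A^k\to\mathcal B^j$ for II, that preserves agreement on $[0,\tau]$ for every stopping time $\tau$. Set
$$\overline V^{ij}(x)=\inf_\beta\sup_{\delta\in\mathcal A^i}J(x,\delta,\beta(\delta)),\qquad \underline V^{ij}(x)=\sup_\alpha\inf_{\nu\in\mathcal B^j}J(x,\alpha(\nu),\nu).$$

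**Theorem 1** (El Asri and Mazid). *Assume [H1]–[H3], [H5] and $r>r_0$. Then $\overline V=\underline V$. This function is Lipschitz, and for each of (2.2) and (2.3) it is the unique viscosity solution of linear growth. Moreover, for either system, every subsolution of linear growth lies below every supersolution of linear growth.*

### 3.2 Preliminary results

Fix $\lambda\in(r_0,r)$, and put $\gamma=r-\lambda$ and $p=\min(2,r/\lambda)>1$. The letter $K$ denotes constants that depend only on the data and on $\lambda$; subscripts show any further dependence. For a time step $h>0$, the Euler increment is
$$\Delta^z(x)=h\,b^z(x)+\sigma^z(x)W_h.$$

**Lemma 1.** *There are $A\ge1$ and $0<h_0<\min(1,1/r)$ with the following property. Put $w_\varepsilon(x)=(|x|^2+A\varepsilon^2)^{1/2}$ and $w=w_1$. For $h\le h_0$ and $|e|\le\varepsilon\le1$,*
$$\mathbb E\,w_\varepsilon\big(x+\Delta^z(x+e)-y-\Delta^z(y)\big)\le(1+\lambda h)\,w_\varepsilon(x-y), \tag{3.1}$$
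$$\mathbb E\,w\big(x+\Delta^z(x+e)\big)\le(1+\lambda h)\,w(x). \tag{3.2}$$
*Moreover, $\mathcal L^zw\ge\gamma w$ and $\mathcal L^z(w^p)\ge0$.*

*Proof.* Let $a=x-y$, $\mu=b^z(x+e)-b^z(y)$ and $\Sigma=\sigma^z(x+e)-\sigma^z(y)$. The shift $e$ changes $\mu$ and $\Sigma$ by at most $L\varepsilon$. By (2.1) and Young's inequality, for $h_0$ small and $A$ large,
$$2\langle a,\mu\rangle+|\Sigma|^2+h|\mu|^2\le(2r_0+hL^2)|a|^2+K(\varepsilon|a|+\varepsilon^2)\le2\lambda\,w_\varepsilon(a)^2. \tag{3.3}$$
Hence $\mathbb E\,w_\varepsilon(a+h\mu+\Sigma W_h)^2\le(1+2\lambda h)w_\varepsilon(a)^2$, and Cauchy–Schwarz gives (3.1).

Using (2.1) with $y=0$, we also get (3.3) for $a=x$, $\mu=b^z(x+e)$, $\Sigma=\sigma^z(x+e)$ and $\varepsilon=1$. This gives (3.2). For $1\le s\le2$ we have $D(w^s)=sw^{s-2}x$ and $D^2(w^s)\le sw^{s-2}I$. So the same inequality, with $e=0$, gives $\mathcal L^z(w^s)\ge(r-s\lambda)w^s$. $\Box$

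**Lemma 2.** *For any controls and any bounded stopping time $\zeta$,*
$$\mathbb E\big[e^{-r\zeta}w^p(X_\zeta)\big]\le w^p(x),\qquad \mathbb E\int_\zeta^\infty e^{-rs}|f^{z_s}(X_s)|\,ds\le K\,\mathbb E\big[e^{-r\zeta}w(X_\zeta)\big].$$
*The discounted switching costs paid by either player from time $\zeta$ on have a sum in $[-Ke^{-r\zeta},+\infty]$.*

*Proof.* By Lemma 1 and Itô's formula, $e^{-rt}w^p(X_t)$ and $e^{-rt}w(X_t)+\gamma\int_0^te^{-rs}w(X_s)\,ds$ are nonnegative local supermartingales, hence supermartingales. Optional stopping and $|f^z|\le Kw$ give the two inequalities.

By [H3], $C(\xi_{n-1},\xi_n)$ is a nonnegative number plus $C(\xi_{n-1},1)-C(\xi_n,1)$. These differences telescope. By Abel summation, their discounted series over $\{n\ge1:\tau_n\ge\zeta\}$ converges, with sum at most $Ke^{-r\zeta}$ in absolute value. The same argument applies to $\chi$. $\Box$

## 4 Isaacs' system of quasi-variational inequalities

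One round of switching is described by the map $\Pi$ on $\mathbb R^{\mathcal I^2}$ given by
$$(\Pi v)^{ij}=\max_{k\in\mathcal I}\min_{l\in\mathcal I}\{v^{kl}-C(i,k)+\chi(j,l)\}.$$
This map is $1$-Lipschitz, and by [H3] all slacks at $\Pi v$ are nonnegative. Taking $k=i$ for the lower bound and $l=j$ for the upper bound gives
$$\min(v^z,N^zv)\le(\Pi v)^z\le\max(v^z,M^zv). \tag{4.1}$$
In particular, $v_0=\Pi0$ satisfies $\Pi v_0=v_0$.

One step of diffusion, with the coefficients shifted by $e$, is
$$(P_eu)^z(x)=hf^z(x+e)+(1-rh)\,\mathbb E\,u^z\big(x+\Delta^z(x+e)\big).$$
Let $Q_\varepsilon u$ denote either $\max_{|e|\le\varepsilon}P_eu$ or $\min_{|e|\le\varepsilon}P_eu$, taken componentwise. The next lemma covers both choices, which coincide when $\varepsilon=0$.

**Lemma 3.** *For $h\le h_0$ and $0\le\varepsilon\le1$, the equation $u=\Pi Q_\varepsilon u$ has a unique continuous solution $u_{h,\varepsilon}$ of linear growth. It satisfies*
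$$|u_{h,\varepsilon}|\le Kw,\qquad |u_{h,\varepsilon}(x)-u_{h,0}(y)|\le K(|x-y|+\varepsilon),\qquad |Q_\varepsilon u_{h,\varepsilon}-u_{h,0}|\le K(\varepsilon+\sqrt h\,w).$$

*Proof.* Work in the Banach space of continuous $u$ with $\|u\|=\sup|u|/w<\infty$, and let $T_\varepsilon=\Pi Q_\varepsilon$. By dominated convergence, $P_eu(x)$ is continuous in $(e,x)$, so $T_\varepsilon u$ is continuous. Since $(1-rh)(1+\lambda h)\le1-\gamma h$, (3.2) gives
$$\|T_\varepsilon u-T_\varepsilon u'\|\le(1-\gamma h)\|u-u'\|.$$
Also $\|T_\varepsilon v_0-v_0\|\le\|Q_\varepsilon v_0-v_0\|\le Kh$. Hence $T_\varepsilon^nv_0$ converges to a unique fixed point, at distance at most $K/\gamma$ from $v_0$. This proves the first estimate.

Let $\Lambda=2L/\gamma$, and suppose that $|u(x)-u'(y)|\le\Lambda w_\varepsilon(x-y)$ for all $x,y$. By (3.1), for $|e|\le\varepsilon$,
$$|P_eu(x)-P_0u'(y)|\le hL(|x-y|+\varepsilon)+(1-\gamma h)\Lambda w_\varepsilon(x-y)\le\Lambda w_\varepsilon(x-y).$$
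So the pair $(T_\varepsilon u,T_0u')$ satisfies the same bound as $(u,u')$. Iterating from $(v_0,v_0)$ proves the second estimate. The third follows from the first two and $\mathbb E|\Delta^z(x+e)|\le K\sqrt h\,w(x)$. $\Box$

The functions $u_{h,0}$ are uniformly Lipschitz and locally uniformly bounded. By Arzelà–Ascoli, they converge locally uniformly along some sequence $h\downarrow0$. From now on, **$V$ denotes this limit**. It is Lipschitz, and all slacks at $V(x)$ are nonnegative.

**Proposition 1.** *On every ball $B_R$, the function $V$ is a uniform limit of upper barriers, and also a uniform limit of lower barriers.*

*Proof.* **Step 1: smoothing.** We claim that for every $\theta>0$ there is a smooth $\phi$ such that, on $B_R$,
$$|\phi-V|<\theta,\qquad\text{and}\qquad \mathcal L^z\phi^z-f^z>-\theta\ \text{ wherever }\ N^zV-V^z\ge2\theta. \tag{4.2}$$
Use the maximum in $Q_\varepsilon$, and write $u=u_{h,\varepsilon}$. By Lemma 3, we can fix $\varepsilon>0$ so that, for all small $h$ in our sequence,
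$$|u(x-e)-V(x)|<\theta,\qquad |Q_\varepsilon u(x-e)-V(x)|<\theta\qquad(x\in B_R,\ |e|\le\varepsilon).$$
Let $\phi=u*\varrho$, where $\varrho$ is a fixed smooth probability density supported in $B_\varepsilon$. Then $|\phi-V|<\theta$ on $B_R$.

Suppose that $x\in B_R$ and $N^zV(x)-V^z(x)\ge2\theta$. At each point $x-e$ we then have $(Q_\varepsilon u)^z<N^z(Q_\varepsilon u)$, so (4.1) gives $u^z\ge(Q_\varepsilon u)^z\ge(P_eu)^z$ there. That is,
$$u^z(x-e)\ge hf^z(x)+(1-rh)\,\mathbb E\,u^z\big(x-e+\Delta^z(x)\big).$$
The coefficients no longer depend on $e$. Integrating against $\varrho(e)\,de$ yields
$$\phi^z(x)\ge hf^z(x)+(1-rh)\,\mathbb E\,\phi^z\big(x+\Delta^z(x)\big).$$
Since $|u|\le Kw$, the derivatives of $\phi$ up to order three are bounded by $K_\varepsilon w$, uniformly in $h$. By Taylor's formula, the right side equals
$$\phi^z(x)+h(f^z-\mathcal L^z\phi^z)(x)+O(h^{3/2}),$$
uniformly on $B_R$. Thus $(\mathcal L^z\phi^z-f^z)(x)\ge-K_{\varepsilon,R}\sqrt h$, and (4.2) holds for small $h$.

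**Step 2: the loop condition.** We claim that there are a smooth $g$ and $\kappa>0$ such that, on $B_R$,
$$\mathcal L^zg^z\ge1,\qquad\text{and}\qquad g^z-g^{z'}>4\ \text{ wherever }\ s_{zz'}(V)\le\kappa. \tag{4.3}$$
Call a move *active* at $y$ if its slack at $V(y)$ is zero. For such a move, $V^z(y)-V^{z'}(y)$ equals $-C(i,k)$ or $\chi(j,l)$, according to the player. These differences sum to zero around a cycle, so by [H5] the active moves contain no cycle.

Let $\ell_y^z$ be the length of the longest path from $z$ made of moves active at $y$. Then $\ell_y^z-\ell_y^{z'}\ge1$ for every move active at $y$. By continuity, $y$ has a neighbourhood in which no other move becomes active. Cover $B_R$ by finitely many such neighbourhoods, take a subordinate smooth partition of unity $(\pi_y)$, and put
$$g^z(x)=5\sum_y\pi_y(x)\,\ell_y^z.$$
Then $g^z(x)-g^{z'}(x)\ge5$ for every move active at $x\in B_R$. So $s_{zz'}(V)$ is positive on the compact set $B_R\cap\{g^z-g^{z'}\le4\}$, and exceeds some $\kappa>0$ there. Adding one large constant to all components of $g$ ensures $\mathcal L^zg^z\ge1$.

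**Step 3: the barriers.** Let $\Phi=\phi+\theta g$, with $2\theta\le\kappa$. Since $g$ does not depend on $\theta$, we have $\Phi\to V$ uniformly on $B_R$ as $\theta\to0$. We check (2.4) for small $\theta$.

For a move of I,
$$s_{zz'}(\Phi)>s_{zz'}(V)-2\theta+\theta(g^z-g^{z'}).$$
Where $0\le s_{zz'}(V)\le\kappa$, this is positive by (4.3). Elsewhere it exceeds $\kappa-O(\theta)>0$. Hence $\Phi^z>M^z\Phi$.

Where $N^zV-V^z\ge2\theta$, (4.2) and (4.3) give $\mathcal L^z\Phi^z>f^z$. At any other point, some move of II has $s_{zz'}(V)<2\theta\le\kappa$, and so
$$s_{zz'}(\Phi)<4\theta-\theta(g^z-g^{z'})<0.$$
Hence $\Phi^z>N^z\Phi$ at that point, and $\Phi$ is an upper barrier.

For lower barriers, use the minimum in $Q_\varepsilon$ and the right half of (4.1). Step 1 then gives $\mathcal L^z\phi^z-f^z<\theta$ wherever $V^z-M^zV\ge2\theta$. Step 3 applies to $\phi-\theta g$, with the two players exchanged. $\Box$

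**Theorem 2.** *$V$ is a viscosity solution of both (2.2) and (2.3).*

*Proof.* Suppose that $V^z-\varphi$ has a local minimum equal to $0$ at $x$. Subtracting $|\cdot-x|^4$ from $\varphi$, we may assume that the minimum is strict. Take upper barriers $\Phi_n\to V$ on $B_{|x|+1}$. For large $n$, $\Phi_n^z-\varphi$ has a local minimum at a point $x_n$, with $x_n\to x$. At $x_n$, the second derivative test gives
$$\mathcal L^z\Phi_n^z\le\mathcal L^z\varphi+r(\Phi_n^z-\varphi).$$
Insert this in the barrier inequality and let $n\to\infty$. We obtain $F^z(V(x),\mathcal L^z\varphi(x)-f^z(x))\ge0$.

In the same way, lower barriers show that $V$ is a subsolution of (2.3). Since $F\le G$, it solves both systems. $\Box$

## 5 Uniqueness of the solution of Isaacs' system

**Theorem 3.** *Let $U$ have linear growth. If $U$ is a subsolution of either system, then $U\le V$. If it is a supersolution of either system, then $U\ge V$.*

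*Proof.* Since $F\le G$, a subsolution $U$ of either system is a subsolution of (2.2). Suppose that $U\le V$ fails. For small $\varepsilon>0$, some component of $U-V-\varepsilon w^p$ is positive at some point $\bar x$. As $p>1$, all components are negative on $\partial B_R$ for some $R>|\bar x|$. Both facts remain true when $V$ is replaced by a sufficiently close upper barrier $\Phi$ on $B_R$.

So the maximum $\mu$ of $(U^z-\Phi^z-\varepsilon w^p)(x)$ over $\mathcal I^2\times B_R$ is positive, and it is attained at a pair $(z,x)$ with $|x|<R$. Maximality in $z$ gives $U^z-U^{z'}\ge\Phi^z-\Phi^{z'}$ at $x$, for all $z'$. Therefore, at $x$,
$$U^z-M^zU\ge\Phi^z-M^z\Phi,\qquad U^z-N^zU\ge\Phi^z-N^z\Phi.$$
The function $\varphi=\Phi^z+\varepsilon w^p+\mu$ touches $U^z$ from above at $x$, and $\mathcal L^z\varphi\ge\mathcal L^z\Phi^z$ by Lemma 1. Thus, at $x$,
$$0\ge F^z(U,\mathcal L^z\varphi-f^z)\ge F^z(\Phi,\mathcal L^z\Phi^z-f^z)>0,$$
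which is absurd.

A supersolution of either system is a supersolution of (2.3). For it, apply the same argument to $\Phi-U-\varepsilon w^p$, with a lower barrier $\Phi$ and with $G$ in place of $F$. $\Box$

## 6 A verification theorem

The verification theorem in [9] assumes that a classical solution exists. The barriers give nearly optimal strategies without that assumption.

Say that a strategy has *step* $h$ if it acts only at the times $t_n=nh$, and if, for each $n$, it sends controls that agree on $[0,t_n]$ to controls that agree on $[0,t_{n+1}]$.

**Theorem 4.** *For all $x,i,j$ and $\varepsilon>0$, there are strategies $\alpha_\varepsilon$ and $\beta_\varepsilon$, each with a positive step, such that for all $\delta\in\mathcal A^i$ and $\nu\in\mathcal B^j$,*
$$J(x,\delta,\beta_\varepsilon(\delta))\le V^{ij}(x)+\varepsilon,\qquad J(x,\alpha_\varepsilon(\nu),\nu)\ge V^{ij}(x)-\varepsilon.$$

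*Proof.* We construct $\beta_\varepsilon$ from an upper barrier. Exchanging the players and changing signs turns lower barriers into upper barriers, and so gives $\alpha_\varepsilon$.

**Step 1: the strategy.** Take $R>|x|+1$ and an upper barrier $\Phi$ with $|\Phi-V|\le1/R$ on $B_R$. Put $\psi^z=f^z-\mathcal L^z\Phi^z$ and $D=\max_{B_R}|\psi|$. By (2.4) and compactness, there is $c>0$ such that $\Phi^z-M^z\Phi\ge c$ on $B_R$ and, for $y,y'\in B_R$,
$$\psi^z(y)\ge0,\ \ |y-y'|\le c\quad\Longrightarrow\quad(\Phi^z-N^z\Phi)(y')\ge c. \tag{6.1}$$
Let $h\le1$ satisfy $Dhe^{rh}\le c$, and let $\zeta=R\wedge\inf\{t:|X_t|\ge R\}$.

At each time $t_n<\zeta$ with $n\ge1$, player II takes for $\eta_n$ the smallest minimizer of
$$l\mapsto\Phi^{i_{t_n}l}(X_{t_n})+\chi(\eta_{n-1},l),\qquad l\in\mathcal I.$$
For $t_n\ge\zeta$, he keeps $\eta_n=\eta_{n-1}$. Given $\delta$, this defines the state and the reply one interval at a time. By pathwise uniqueness, the rule is a strategy $\beta$. It has step $h$, because the regime on $(t_n,t_{n+1}]$ is chosen from $i_{t_n}$, $\eta_{n-1}$ and the path of $X$ up to $t_n$.

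**Step 2: the payoff before $\zeta$.** Let $Y$ be the payoff collected during $[0,\zeta)$, plus $e^{-r\zeta}\Phi^{z_\zeta}(X_\zeta)$. Almost surely there are finitely many switches before $\zeta$, so Itô's formula gives
$$Y=\Phi^{ij}(x)+\int_0^\zeta e^{-rs}\psi^{z_s}(X_s)\,ds-\sum_{t<\zeta}e^{-rt}S_t+Z. \tag{6.2}$$
Here $Z$ is a stochastic integral of mean zero and, with $\Phi$ evaluated at $X_t$,
$$S_t=\big[\Phi^{i_tj_t}-\Phi^{i_tj_{t+}}-\chi(j_t,j_{t+})\big]+\big[\Phi^{i_tj_{t+}}-\Phi^{i_{t+}j_{t+}}+C(i_t,i_{t+})\big].$$
The first bracket equals $(\Phi^{z_t}-N^{z_t}\Phi)^+$ at the times $t_n$, $n\ge1$, and vanishes otherwise. The second is at least $c$ when I changes regime, and vanishes otherwise. In particular $S_t\ge0$, even when the players switch together.

Call an interval $(t_{n-1},t_n]$ with $t_n<\zeta$ *calm* if the oscillation of $X$ on it is at most $c$, and *rough* otherwise. Suppose that $\psi^{z_s}(X_s)>0$ at some time $s$ of a calm interval. Either I changes regime during $[s,t_n)$, or $z_{t_n}=z_s$ and (6.1) applies with $y=X_s$ and $y'=X_{t_n}$. In both cases $S_t\ge c$ at some time of the interval. This outweighs the integral over the interval, because $Dhe^{-rt_{n-1}}\le ce^{-rt_n}$. So on every calm interval, the integral minus the sum in (6.2) is at most $0$.

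The coefficients are bounded on $B_R$. By the inequalities of Doob and Chebyshev, applied to the increments of $X_{\cdot\wedge\zeta}$, each interval is rough with probability at most $K_Rh/c^2$. At most $R/h$ indices $n\ge1$ have $t_n<R$, so the expected number of rough intervals is at most $RK_R/c^2$. Each rough interval contributes at most $Dh$, and so does the interval containing $\zeta$. Hence
$$\mathbb E\,Y\le\Phi^{ij}(x)+Dh\,(1+RK_R/c^2).$$

**Step 3: the remainder.** Player II pays no switching cost from time $\zeta$ on, and $|\Phi|\le Kw$ on $B_R$ with $K$ independent of $R$. By Lemma 2,
$$J(x,\delta,\beta(\delta))\le\mathbb E\,Y+K\,\mathbb E\big[e^{-r\zeta}w(X_\zeta)\big].$$
Either $|X_\zeta|=R$ or $\zeta=R$, so Lemma 2 also gives
$$\mathbb E\big[e^{-r\zeta}w(X_\zeta)\big]\le R^{1-p}w^p(x)+e^{-rR}(R^2+A)^{1/2}.$$
None of these bounds depends on $\delta$. Choosing first $R$ large and then $h$ small gives $\beta_\varepsilon$. $\Box$

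**Corollary 1.** $\overline V=\underline V=V$.

*Proof.* Theorem 4 gives $\overline V\le V\le\underline V$ directly.

For the reverse inequalities, let $\alpha$ be any strategy of I, and let $h$ be the step of $\beta_\varepsilon$. Start from any $\nu^0\in\mathcal B^j$ and put $\nu^{n+1}=\beta_\varepsilon(\alpha(\nu^n))$. By induction, $\nu^n$ and $\nu^{n+1}$ agree on $[0,t_n]$. So there is a control $\nu\in\mathcal B^j$, acting only at the times $t_n$, that agrees with each $\nu^n$ on $[0,t_n]$.

Now $\beta_\varepsilon(\alpha(\nu))$ agrees with $\nu^{n+1}$, hence with $\nu$, on every $[0,t_{n+1}]$. Thus $\nu=\beta_\varepsilon(\alpha(\nu))$, and Theorem 4 with $\delta=\alpha(\nu)$ gives
$$J(x,\alpha(\nu),\nu)\le V^{ij}(x)+\varepsilon.$$
As $\alpha$ and $\varepsilon$ are arbitrary, $\underline V\le V$. The same argument with $\alpha_\varepsilon$ and an arbitrary $\beta$ gives $\overline V\ge V$. $\Box$

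Since $V$ is Lipschitz, Theorems 2 and 3 and Corollary 1 together prove Theorem 1.

## References

[1] G. Barles, E. R. Jakobsen, On the convergence rate of approximation schemes for Hamilton–Jacobi–Bellman equations, *M2AN* 36 (2002).

[2] B. Bouchard, M. Nutz, Stochastic target games and dynamic programming via regularized viscosity solutions, *Math. Oper. Res.* 41 (2016); arXiv:1307.5606.

[3] R. Buckdahn, J. Li, Stochastic differential games and viscosity solutions of Hamilton–Jacobi–Bellman–Isaacs equations, *SIAM J. Control Optim.* 47 (2008).

[4] F. Camilli, M. Falcone, An approximation scheme for the optimal control of diffusion processes, *RAIRO Modél. Math. Anal. Numér.* 29 (1995).

[5] P. Cardaliaguet, C. Rainer, Stochastic differential games with asymmetric information, *Appl. Math. Optim.* 59 (2009).

[6] M. G. Crandall, H. Ishii, P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations, *Bull. Amer. Math. Soc.* 27 (1992).

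[7] B. Djehiche, S. Hamadène, M.-A. Morlais, Viscosity solutions of systems of variational inequalities with interconnected bilateral obstacles, arXiv:1211.4991.

[8] B. Djehiche, S. Hamadène, M.-A. Morlais, X. Zhao, On the equality of solutions of max-min and min-max systems of variational inequalities with interconnected bilateral obstacles, arXiv:1408.4282.

[9] B. El Asri, S. Mazid, Stochastic differential switching game in infinite horizon, arXiv:1805.01223.

[10] B. El Asri, M. Paka, Zero sum two-player differential game under three regimes, arXiv:2609.04100.

[11] R. J. Elliott, N. J. Kalton, The existence of value in differential games, *Mem. Amer. Math. Soc.* 126 (1972).

[12] W. H. Fleming, P. E. Souganidis, On the existence of value functions of two-player, zero-sum stochastic differential games, *Indiana Univ. Math. J.* 38 (1989).

[13] S. Hamadène, T. Mu, Zero-sum switching game, systems of reflected backward SDEs and parabolic PDEs with bilateral interconnected obstacles, arXiv:2006.15883.

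[14] H. Ishii, S. Koike, Viscosity solutions of a system of nonlinear second-order elliptic PDEs arising in switching games, *Funkcial. Ekvac.* 34 (1991).

[15] R. Isaacs, *Differential Games*, Wiley, 1965.

[16] E. R. Jakobsen, On error bounds for monotone approximation schemes for multi-dimensional Isaacs equations, arXiv:math/0409389.

[17] N. V. Krylov, On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients, *Probab. Theory Related Fields* 117 (2000).

[18] N. V. Krylov, On the independence of the value function for stochastic differential games of the probability space, arXiv:1404.2972.

[19] M. Sîrbu, Stochastic Perron's method and elementary strategies for zero-sum differential games, arXiv:1305.5083.

[20] A. Święch, Another approach to the existence of value functions of stochastic differential games, *J. Math. Anal. Appl.* 204 (1996).

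[21] S. Tang, S.-H. Hou, Switching games of stochastic differential systems, *SIAM J. Control Optim.* 46 (2007), 900–929.
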